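\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{rema}[prop]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\km}{\bar{k}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\av}{\operatorname{av}}

\begin{document}

\title{Moments of Small Microstructure Noise:\\
Optimal Rates at Every Noise Level}
\author{Claude}
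\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating the joint moments, up to any given
order, of a serially dependent microstructure noise of arbitrary size. The noise
is $\rho$-mixing with polynomial exponent $v>1$, and the efficient price may have
stochastic volatility and leverage. From $n$ observations, the moments up to
order $q$ can be estimated consistently if and only if the noise is of larger
order than $n^{-1/2-1/(2q)}$, so it may be much smaller than a single efficient
return. When it is as large as a return, the optimal rate is
$n^{-(q+2v)/(4q+4v+2)}$, which is faster than $n^{-1/4}$ for every $q$. The rate
$n^{-1/2}$ is attainable exactly when the noise is at least of order
$n^{-(1+4v)/(8+8v)}$, and above this level we prove a central limit theorem. The
estimators are explicit sums of sample cumulants. A thresholded version adapts to
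the size of the noise and to $v$ at a logarithmic cost.
\end{abstract}

\section{Introduction}

Transaction prices differ from the efficient price by a transitory error, the
market microstructure noise. Its variance measures trading costs, its serial
dependence reflects the order flow, and its higher moments describe the asymmetry
and the tails of pricing errors. See \citet{Roll}, \citet{Black} and
\citet{Hasbrouck}.

High-frequency data make this noise accessible to statistical analysis.
\citet{ZMA} estimate the variance of a white noise, and \citet{HL} document
serial dependence. \citet{JLZ} estimate all joint moments of a stationary
$\rho$-mixing noise, with an error of order $n^{-1/2}$ from $n$ observations.
\citet{CDHT} treat the density and the moments of a symmetric i.i.d.\ noise.
These estimators rest on the same asymptotic feature. The noise has a fixed size,
whereas an efficient return is of order $n^{-1/2}$, so the efficient price can be
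regarded as locally constant.

In liquid markets this approximation is doubtful. \citet{LLV} quote empirical
ratios of noise variance to integrated volatility between $10^{-2}$ and
$10^{-6}$. With $10^5$ observations a day, the lower figure means that the noise
is smaller than one efficient return. Several remedies are available for low
order moments. \citet{LLV} correct the bias of auto-covariance estimators.
\citet{DXa,DXb} use a quasi-likelihood for moving-average noise to estimate the
volatility and the auto-covariances uniformly in the size of the noise; see also
\citet{GJ} and \citet{AX} for shrinking white noise. The ReMeDI estimators of
\citet{LL} multiply one forward difference of prices by several backward
differences. They cover all moments of a noise of fixed size. At orders two and
three an independent martingale price drops out of their expectation, however
small the noise is. At order four this cancellation fails, because the product of
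a noise covariance and a price variance survives.

How small can the noise be before its joint moments are lost? And how accurately
can they be estimated when the noise does not dominate the returns?

We answer both questions for the stationary noise model of \citet{JLZ}, with the
noise multiplied by an arbitrary factor $a_n\le1$. Let $\tau_n=a_n\sqrt n$ be the
ratio of the noise to an efficient return, and let $v>1$ be the mixing exponent.
We show that the minimax risk for the joint moments of orders $2,\dots,Q$ is, up
to constants and as long as it is below one,
\begin{equation}\label{rate0}
n^{-1/2}\ \vee\ \max_{2\le p\le Q}\ \big(n\tau_n^{2p}\big)^{-\frac{p+2v}{4p+4v+2}}.
\end{equation}
The upper bound requires only moment bounds on the drift and on the martingale
increments of the price. The lower bound holds when the price is known to be a
standard Brownian motion. Thus stochastic volatility, leverage and irregular
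sampling cost nothing in terms of rates. We also give a central limit theorem, an
estimator that requires no knowledge of $a_n$ or $v$, and an extension to prices
with finitely many jumps. To our knowledge, no consistent estimator of the
moments of order four or more was available for general dependent noise with
bounded $\tau_n$, and the rate \eqref{rate0} is new even for $Q=2$.

The construction combines several known ideas. The local averages come from
\citet{JLZ}, and the use of a single forward difference comes from \citet{LL}.
Separating independent components by cumulants goes back to \citet{Geary}. It is
related to the identity of \citet{Kotlarski} and to its versions under
conditional mean restrictions \citep{Schennach,BS}. We give each factor of the
cumulant its own window, and keep the combinations of windows that lie in a
hyperbolic region. Such truncations are due to \citet{Smolyak}, and were used for
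estimating functionals by \citet{RLTV}.

Section \ref{sec:set} describes the model. Section \ref{sec:est} defines the
estimators and states the results, and Section \ref{sec:con} discusses what
remains open. All proofs are in Appendix \ref{sec:pf}.

\section{Setting and assumptions}\label{sec:set}

At stage $n$ we observe
\begin{equation}\label{model}
Y_i=X_i+a_n\chi_i,\qquad i=0,\dots,n,
\end{equation}
where $X_i$ is the efficient log-price at the $i$th observation time and
$a_n\in(0,1]$ is non-random. The laws of $X$ and $\chi$ may depend on $n$. We
write $\Delta V_i=V_i-V_{i-1}$ for any sequence $V$, and
\[
\tau=\tau_n=a_n\sqrt n .
\]
We fix a maximal order $Q\ge2$, a maximal lag $m\ge0$, an exponent $v>1$, and a
constant $L\ge2\|N\|_{8Q}$, where $N$ is standard normal and $\|\cdot\|_p$ is the
$L^p$ norm.

\medskip\noindent\textbf{Assumption (P):}
The sequence $X$ is adapted to a filtration $(\F_i)_{0\le i\le n}$, and
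$\Delta X_i=\beta_i+\Delta M_i$, where $M$ is a martingale and
\[
\|\beta_i\|_{8Q}\le L/n,\qquad \|\Delta M_i\|_{8Q}\le L/\sqrt n .
\]

For a stationary sequence $(\chi_t)_{t\in\Z}$, let $\rho_h$ be the largest
correlation between a square-integrable function of $(\chi_t)_{t\le0}$ and a
square-integrable function of $(\chi_t)_{t\ge h}$.

\medskip\noindent\textbf{Assumption (N):}
The sequence $(\chi_t)_{t\in\Z}$ is strictly stationary, centered and independent
of $\F_n$. Moreover
\[
\E(\chi_0^2)\ge1/2,\qquad \|\chi_0\|_{8Q}\le L,\qquad
\rho_h\le Lh^{-v}\quad(h\ge1).
\]

We denote by $\Pn$ the set of all models \eqref{model} that satisfy (P) and (N).

\begin{rema}
Suppose that the price is a continuous It\^o semimartingale with bounded drift
and volatility, sampled at stopping times whose spacings are $O(1/n)$. Then (P)
holds for some $L$ by the Burkholder--Davis--Gundy inequality. No regularity of
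the volatility is needed. The statements made below in probability or in law
extend to locally bounded coefficients by localization. Jumps are added in
Section \ref{sec:jumps}.
\end{rema}

\begin{rema}
For $a_n=1$, (N) is a uniform version of the condition on the noise in Assumption
(NO-1) of \citet{JLZ}; we refer throughout to the 2013 preprint of that paper.
Their variance estimator with window $k$ has a bias $(3k-1)/(2n)$ caused by a
standard Brownian price. Relative to $a_n^2$ this is of order $k/\tau^2$, so that
estimator needs $\tau\to\infty$.
\end{rema}

\section{Estimation of the moments of a small noise}\label{sec:est}

Let $\J_q$ be the set of integer vectors $\bj=(j_1,\dots,j_q)$ with
$0\le j_1\le\dots\le j_q\le m$, and let $\J=\J_2\cup\dots\cup\J_Q$. The joint
moments and the joint cumulants of the noise are
\[
R(\bj)=\E(\chi_{j_1}\cdots\chi_{j_q}),\qquad
\kappa(\bj)=\cum(\chi_{j_1},\dots,\chi_{j_q}).
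\]
Write $[q]=\{1,\dots,q\}$ and $\bj_B=(j_r)_{r\in B}$. Since $\chi$ is centered,
\begin{equation}\label{momcum}
R(\bj)=\sum_{\pi}\prod_{B\in\pi}\kappa(\bj_B),
\end{equation}
where $\pi$ runs over the partitions of $[q]$ without singletons. It therefore
suffices to estimate the cumulants.

\subsection{The Estimators.}

Fix $\bj\in\J_q$ and let $\DD=\{1,2,4,8,\dots\}$. For $k\in\DD$ and a sequence
$V$, define
\begin{equation}\label{AD}
A^r_kV_i=\frac1k\sum_{h=k-1}^{2k-2}V_{i+j_r-h}\quad(r<q),\qquad
A^q_kV_i=\frac1k\sum_{h=k-1}^{2k-2}V_{i+j_q+h},\qquad
D^r_k=A^r_k-A^r_{2k}.
\end{equation}
The last factor looks forward and the others look backward. Note that
$A^r_1V_i=V_{i+j_r}$, and that $D^r_kV$ depends only on the increments of $V$.
For $\bk=(k_1,\dots,k_q)\in\DD^q$ put
\[
\theta(\bk)=\cum\big(D^1_{k_1}\chi_0,\dots,D^q_{k_q}\chi_0\big).
\]

\begin{prop}\label{P1}
Under (N) we have $\kappa(\bj)=\sum_{\bk\in\DD^q}\theta(\bk)$, and the series
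converges absolutely. If in addition (P) holds with $\beta=0$, then
\begin{equation}\label{exact}
\cum\big(D^1_{k_1}Y_i,\dots,D^q_{k_q}Y_i\big)=a_n^q\,\theta(\bk)
\end{equation}
whenever the observations on the left side are available.
\end{prop}

The identity \eqref{exact} is exact, whatever the size of the noise. To use it,
let $I$ be the set of integers in $[4n^{1/3},\,n-m-4n^{1/3}]$, and let $\av$
denote the average over $i\in I$. The sample cumulant of $q$ sequences is
\[
\widehat{\cum}(V^1,\dots,V^q)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!
\prod_{B\in\pi}\av\Big(\prod_{r\in B}V^r_i\Big),
\]
where now $\pi$ runs over all partitions of $[q]$. Put $\km=\max_rk_r$, and for
$\km\le n^{1/3}$ set
\[
\widehat\Theta(\bk)=\widehat{\cum}\big(D^1_{k_1}Y,\dots,D^q_{k_q}Y\big),\qquad
\widehat\theta(\bk)=a_n^{-q}\,\widehat\Theta(\bk).
\]

It remains to decide which terms of the series to estimate. For $S\subset[q]$ let
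$P_S=\prod_{r\in S}k_r$, and let $P=P_{[q]}$. Let $\ell_S=\max_{r\notin S}k_r$ if
$S\ne[q]$, and $\ell_{[q]}=k_q$. Define
\begin{equation}\label{bs}
b(\bk)=P^{-1/2}\,\km^{-v},\qquad
s_S(\bk)=\tau^{-|S|}\Big(\frac{P_S\,\ell_S}{P_{S^c}\,n}\Big)^{1/2}.
\end{equation}
We will show that, up to constants, $b(\bk)$ bounds $|\theta(\bk)|$, and
$s_S(\bk)$ bounds the sampling error that arises when the price occupies the
factors in $S$. We keep a term when all the errors due to the price are below
$b(\bk)$:
\begin{equation}\label{Lambda}
\Lambda_n=\Big\{\bk\in\DD^q:\ \km\le n^{1/3},\quad
\km^{v}\,\ell_S^{1/2}\prod_{r\in S}\frac{k_r}{\tau}\le\sqrt n
\ \text{ for all }S\ne\emptyset\Big\}.
\end{equation}
The estimators are
\begin{equation}\label{est}
\widehat\kappa(\bj)=\sum_{\bk\in\Lambda_n}\widehat\theta(\bk),\qquad
\widehat R(\bj)=\sum_\pi\prod_{B\in\pi}\widehat\kappa(\bj_B),
\end{equation}
with $\pi$ as in \eqref{momcum}. They can be computed in $O(n\log^qn)$
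operations.

\subsection{Rates of Convergence.}

For $p,q\ge2$ set
\begin{equation}\label{rates}
r_n(p)=\big(n\tau^{2p}\big)^{-\frac{p+2v}{4p+4v+2}},\qquad
\psi_n(q)=\max\big(n^{-1/2},r_n(2),\dots,r_n(q)\big).
\end{equation}
In the next three statements the constants $K$ and $n_0$ depend only on
$Q,m,v,L$. The bounds hold for all $n\ge n_0$ and all $a_n\in(0,1]$.

\begin{theo}\label{TU}
For $2\le q\le Q$ and $\bj\in\J_q$,
\[
\sup_{\Pn}\E\big|\widehat\kappa(\bj)-\kappa(\bj)\big|\le K\psi_n(q),\qquad
\sup_{\Pn}\E\big(1\wedge|\widehat R(\bj)-R(\bj)|\big)\le K\psi_n(q).
\]
\end{theo}

\begin{theo}\label{TL}
Let $2\le q\le Q$ and $\bj\in\J_q$. Every estimator $T$, even one that depends on
$a_n$, $v$ and $L$, satisfies
\[
\sup_{\Pn}\E\big(1\wedge|T-R(\bj)|\big)\ge K^{-1}\big(1\wedge r_n(q)\big).
\]
For $\bj=(0,0)$ the left side is also at least $K^{-1}n^{-1/2}$. Both bounds
remain true if the price is known to be a standard Brownian motion, sampled with
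spacing $1/n$.
\end{theo}

\begin{cor}\label{C1}
With the infimum taken over all families of estimators $(T_\bj)_{\bj\in\J}$,
\[
K^{-1}\big(1\wedge\psi_n(Q)\big)\ \le\
\inf_{T}\,\sup_{\Pn}\E\Big(1\wedge\max_{\bj\in\J}|T_\bj-R(\bj)|\Big)
\ \le\ K\big(1\wedge\psi_n(Q)\big).
\]
In particular:
\begin{enumerate}
\item[(a)] The minimax risk tends to $0$ if and only if
$a_nn^{1/2+1/(2Q)}\to\infty$.
\item[(b)] If $a_n\asymp n^{-1/2}$, the minimax rate for each single moment of
order $q$ is $n^{-(q+2v)/(4q+4v+2)}$.
\item[(c)] The minimax risk is $O(n^{-1/2})$ if and only if
$\liminf_n a_nn^{(1+4v)/(8+8v)}>0$. This condition does not depend on $Q$.
\end{enumerate}
\end{cor}

For example, let $v=2$. The parametric rate then persists down to $a_n=n^{-3/8}$.
At $a_n=n^{-1/2}$ the optimal rates at orders two, three and four are $n^{-1/3}$,
$n^{-7/22}$ and $n^{-4/13}$. Fourth moments are lost at $a_n=n^{-5/8}$, and
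auto-covariances at $a_n=n^{-3/4}$.

\begin{rema}
The exponent in (b) exceeds $1/4$ for every $q$, and the shape of $\Lambda_n$ is
what allows us to reach it. Summing $\widehat\theta(\bk)$ over the cube $\km<k$
gives a single sample cumulant, with the same window $k$ in every factor. For
$\tau=1$ our bounds then give an error $k^{-v-1/2}+(k^{q+1}/n)^{1/2}$. The
optimized exponent, $(2v+1)/(2q+4v+4)$, tends to $0$ as $q$ grows. The set
$\Lambda_n$ allows long windows in a few factors, but not in all of them at once.
\end{rema}

\subsection{A Central Limit Theorem.}

Above the threshold in (c), the efficient price has no first order effect.
Consider the centered sample moments of the unobserved noise,
\[
\widetilde R(\bj)=\av\Big(\prod_{r=1}^q\big(\chi_{i+j_r}-\av(\chi_{\cdot+j_r})\big)\Big).
\]
Let $\bj^{(r)}$ be $\bj$ with its $r$th entry deleted, with the convention
$R(\bj^{(r)})=0$ when $q=2$, and put
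\begin{equation}\label{zeta}
\zeta_i(\bj)=\prod_{r=1}^q\chi_{i+j_r}-R(\bj)-\sum_{r=1}^qR(\bj^{(r)})\,\chi_{i+j_r}.
\end{equation}

\begin{theo}\label{TC}
Assume (P), (N) and $a_nn^{(1+4v)/(8+8v)}\to\infty$. Then
$\widehat R(\bj)-\widetilde R(\bj)=o_P(n^{-1/2})$ for all $\bj\in\J$. If the law
of $\chi$ does not depend on $n$, the vector
$\sqrt n\,(\widehat R(\bj)-R(\bj))_{\bj\in\J}$ converges in law to a centered
Gaussian vector with covariances
$\sum_{h\in\Z}\E\big(\zeta_0(\bj)\zeta_h(\bj')\big)$.
\end{theo}

For auto-covariances this is the limit found by \citet{JLZ} when $a_n=1$. At
higher orders, the last sum in \eqref{zeta} appears because the estimators are
unchanged when a constant is added to the data.

\subsection{Estimation when the Size and the Mixing Exponent are Unknown.}

The set $\Lambda_n$ depends on $a_n$ and $v$. The window of \citet{JLZ} also
depends on $v$, a drawback which they point out. We can remove both dependences
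by hard thresholding, in the manner of \citet{DJ}. Put
\[
\widehat a^{\,2}=\frac1n+\frac1n\sum_{i=1}^n(\Delta Y_i)^2,\qquad
F_\bk(a)=\sum_{S\subset[q]}a^{q-|S|}\,n^{-|S|/2}
\Big(\frac{P_S\,\ell_S}{P_{S^c}\,n}\Big)^{1/2},
\]
and
\[
\check\kappa(\bj)=\sum_{\km\le n^{1/3}}\widehat\Theta(\bk)\,
1_{\{|\widehat\Theta(\bk)|>(\log n)^{q+1}F_\bk(\widehat a)\}}.
\]
Define $\check R(\bj)$ from $\check\kappa$ as in \eqref{est}. This is a function
of the data alone. It estimates the moment $a_n^qR(\bj)$ of the actual noise
$a_n\chi$.

\begin{theo}\label{TA}
Let $2\le q\le Q$ and $\bj\in\J_q$, and suppose that
$(\log n)^{q+2}\psi_n(q)\to0$. Along any sequence of models in $\Pn$,
\[
a_n^{-q}\check R(\bj)-R(\bj)=O_P\big((\log n)^{q+2}\psi_n(q)\big).
\]
\end{theo}

The factor $a_n$ cancels in $\check R(\bj)/\check R(0,0)^{q/2}$. The
auto-correlations, the skewness and the kurtosis of the noise are therefore
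estimated at these same rates.

\subsection{Estimation in the Presence of Jumps.}\label{sec:jumps}

Suppose that we observe $Y_i+J_i$ instead of $Y_i$, where the number of non-zero
increments of $J$ is bounded in probability. Nothing is assumed about their sizes
or about their dependence on $X$ and $\chi$. Following \citet{Mancini}, we
discard the large returns:
\[
Y'_i=\sum_{t=1}^i(\Delta Y_t+\Delta J_t)\,1_{\{|\Delta Y_t+\Delta J_t|\le u_n\}},
\qquad u_n=n^{1/(7Q)}\big(a_n+n^{-1/2}\big).
\]

\begin{prop}\label{PJ}
Assume (P), (N) and $\psi_n(q)\to0$, where $2\le q\le Q$. For $\bj\in\J_q$,
replacing $Y$ by $Y'$ changes $\widehat R(\bj)$ by $o_P(\psi_n(q))$. Hence the
estimator computed from $Y'$ has error $O_P(\psi_n(q))$, and Theorem \ref{TC}
applies to it.
\end{prop}

\section{Conclusion and discussion}\label{sec:con}

The noise need not dominate the returns for its joint moments to be estimable.
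Independence and the martingale property remove the efficient price from suitable
cumulants exactly, and the resulting estimators attain the minimax rate at every
noise level. Consistency for higher moments requires a larger noise, whereas the
parametric rate for all moments up to a given order sets in at one common level.

Three extensions are not covered here. The first is a noise modulated by a random
scale, as in Assumption (NO-2) of \citet{JLZ}. The time averages of price and
noise factors then no longer factorize, and the cumulants would have to be
localized. The second is jumps of infinite activity, which may change the rates
when the noise is small. The third is a limit law below the threshold of Theorem
\ref{TC}. We have also not tried to optimize the logarithm in Theorem \ref{TA} or
the number of moments assumed, and we have not studied finite sample performance.

\appendix
\section{Proofs}\label{sec:pf}

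Below, $K$ and $c$ are positive constants that depend only on $Q,m,v,L$ and may
change at each occurrence. We take $n$ so large that $|I|\ge n/2$, and we fix
$\bj\in\J_q$ with $2\le q\le Q$.

\subsection{Some Results about Cumulants and Stationary Sequences.}

For an array $\mu=(\mu(B))_{B\subset[q]}$ with $\mu(\emptyset)=1$, put
\[
C(\mu)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mu(B).
\]
Cumulants and sample cumulants are of this form, and both are multilinear in
their $q$ arguments. We use three algebraic facts.
\begin{enumerate}
\item[(C1)] If there is $\emptyset\ne S\ne[q]$ such that
$\mu(B)=\mu(B\cap S)\,\mu(B\setminus S)$ for all $B$, then $C(\mu)=0$.
\item[(C2)] If $\mu(B)=0$ for all $B\ni q$, then $C(\mu)=0$.
\item[(C3)] For any $r\in[q]$ and any real $z$, replacing $\mu(B)$ by
$\mu(B)+z\mu(B\setminus\{r\})$ for all $B\ni r$ leaves $C(\mu)$ unchanged.
\end{enumerate}
Fact (C2) is immediate. The other two hold because $C(\mu)$ is the coefficient of
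$t_1\cdots t_q$ in $\log\sum_B\mu(B)\prod_{r\in B}t_r$, computed modulo
$t_1^2,\dots,t_q^2$. In (C1) the sum factorizes, and in (C3) it is multiplied by
$1+zt_r$.

\begin{lem}\label{L0}
Let $\mu,\mu'$ be random arrays such that $\mu(B)$ and $\mu'(B)$ are bounded by
$K$ in $L^{2q/|B|}$ and $\|\mu(B)-\mu'(B)\|_2\le\delta$, for all
$B\ne\emptyset$. Then $\E|C(\mu)-C(\mu')|\le K\delta$.
\end{lem}

\begin{proof}
In each product over a partition, change $\mu$ into $\mu'$ one block at a time.
By H\"older's inequality the product over the other blocks is bounded in $L^2$.
Now apply the Cauchy--Schwarz inequality.
\end{proof}

We need the moment inequality of \citet{Shao} for $\rho$-mixing sequences, in the
following form. If $\chi$ is stationary and centered with $\rho_h\le Lh^{-v}$,
and $p\ge2$, then
\begin{equation}\label{shao}
\|\chi_1+\dots+\chi_k\|_p\le K_{p,L,v}\,\sqrt k\,\|\chi_0\|_p .
\end{equation}
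Also, if $V_i=G(\chi_{i-d},\dots,\chi_{i+d})$ with $d\ge1$, then
\begin{equation}\label{covsum}
\sum_{h\in\Z}|\cov(V_0,V_h)|
\le\Big(4d+1+2\sum_{h\ge1}\rho_h\Big)\E(V_0^2)\le Kd\,\E(V_0^2).
\end{equation}

For $\bk\in\DD^q$ we normalize the factors as
\[
\xi^r_i=\sqrt{k_r}\,D^r_{k_r}\chi_i,\qquad x^r_i=\sqrt{n/k_r}\,D^r_{k_r}X_i,
\]
the second being defined when $\km\le n^{1/3}$ and $i\in I$. Thus
\begin{equation}\label{split}
a_n^{-1}D^r_{k_r}Y_i=k_r^{-1/2}\,\xi^r_i+\tau^{-1}k_r^{1/2}\,x^r_i.
\end{equation}
The variable $D^r_kV_i$ is a linear combination of at most $4k$ consecutive
increments of $V$, with non-random weights in $[-1,1]$. So \eqref{shao},
Burkholder's inequality and $k_r\le n$ give
\begin{equation}\label{mom}
\|\xi^r_i\|_{8Q}\le K,\qquad \|x^r_i\|_{8Q}\le K.
\end{equation}
This implies the moment conditions of Lemma \ref{L0} in all its uses below.
Finally, $\xi^r_i$ is a function of the $\chi_t$ with
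\begin{equation}\label{supp}
t-i\in[-4k_r,\ m+1-k_r]\quad(r<q),\qquad t-i\in[k_q-1,\ m+4k_q]\quad(r=q).
\end{equation}

\begin{lem}\label{L1}
We have $|\theta(\bk)|\le Kb(\bk)$ for all $\bk\in\DD^q$.
\end{lem}

\begin{proof}
We have $\theta(\bk)=P^{-1/2}C(\mu)$ with $\mu(B)=\E\prod_{r\in B}\xi^r_0$, and
$C(\mu)$ is bounded by \eqref{mom}. So we may assume $\km\ge8^q(m+1)$.

None of the $q$ disjoint intervals $[8^{-s}\km,8^{1-s}\km)$, $1\le s\le q$,
contains $\km$. Hence one of them, say $[g,8g)$, contains no $k_r$. Note that
$g\ge8^{-q}\km\ge m+1$. By \eqref{supp}, each $\xi^r_0$ depends on the noise in
only one of three regions:
\[
(-\infty,-7g]\ \text{ if }k_r\ge8g,\ r<q;\qquad
[-4g,5g]\ \text{ if }k_r<g;\qquad
[7g,\infty)\ \text{ if }k_r\ge8g,\ r=q.
\]
The factors do not all lie in the same region. Indeed, factor $q$ is not in the
first, a factor with $k_r=\km$ is not in the second, and factor $1$ is not in the
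third. Let $S$ be the set of factors in the leftmost occupied region. Then
$\emptyset\ne S\ne[q]$, and for every $B$,
\[
|\mu(B)-\mu(B\cap S)\,\mu(B\setminus S)|\le K\rho_g .
\]
By (C1) and Lemma \ref{L0}, $|C(\mu)|\le K\rho_g\le K\km^{-v}$.
\end{proof}

Summing geometric series, we get for each $\ell\in\DD$
\begin{equation}\label{bsum}
\sum_{\km=\ell}b(\bk)\le K\ell^{-v-1/2},\qquad\text{hence}\qquad
\sum_{\km>n^{1/3}}b(\bk)\le Kn^{-(2v+1)/6}=o(n^{-1/2}).
\end{equation}

Next let
$\widetilde\theta(\bk)=\widehat{\cum}(D^1_{k_1}\chi,\dots,D^q_{k_q}\chi)$, which
is defined for all $\bk\in\DD^q$. Its error is governed by the second largest
window.

\begin{lem}\label{L2}
Let $k'$ be the second largest entry of $\bk$, counted with multiplicity. Then
\[
\E|\widetilde\theta(\bk)-\theta(\bk)|\le K\Big(\frac{k'}{Pn}\Big)^{1/2}
\le\frac{K}{\sqrt{n\km}} .
\]
\end{lem}

\begin{proof}
The second inequality holds because $P\ge k'\km$. Let $\mu$ be as in the previous
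proof, and $\widehat\mu(B)=\av\prod_{r\in B}\xi^r_i$. We must show that
$\E|C(\widehat\mu)-C(\mu)|\le K\sqrt{k'/n}$. Put $d=4k'+m+1$. If $\km<4d$, this
follows from \eqref{covsum} and Lemma \ref{L0}. We assume $\km\ge4d$ from now on.

\smallskip
1) Let $r$ be the index with $k_r=\km$, and write $W_i=\xi^r_i$. The other
factors at time $i$ depend on the $\chi_t$ with $|t-i|\le d\le\km/4$. The
variable $W_i$ depends on those with $t-i\in[-5\km,-3\km/4]$ if $r<q$, and with
$t-i\in[3\km/4,5\km]$ if $r=q$. The two cases are exchanged by reversing time, so
we treat the first.

Define $\mu'(B)=\mu(B)$ if $r\notin B$, and
$\mu'(B)=\mu(B)+\av(W)\,\mu(B\setminus\{r\})$ if $r\in B$. By (C3),
$C(\mu')=C(\mu)$. By Lemma \ref{L0} it suffices to prove
\begin{equation}\label{goal}
\|\widehat\mu(B)-\mu'(B)\|_2\le K\sqrt{k'/n}.
\end{equation}
For $r\notin B$ this follows from \eqref{covsum}.

\smallskip
2) Let $r\in B$ and
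$U_i=\prod_{s\in B\setminus\{r\}}\xi^s_i-\mu(B\setminus\{r\})$. Both $U_i$ and
$W_i$ are centered, and
\[
\widehat\mu(B)-\mu'(B)=\av(WU)-\E(W_0U_0).
\]
Let $\gamma_h=\cov(W_0U_0,W_hU_h)$. We bound it in three ranges.

For $0\le h\le2d$ we use $|\gamma_h|\le K$.

For $2d<h\le10\km$, the centered variable $U_h$ depends on times $t\ge h-d$,
while $W_0U_0W_h$ depends on times $t\le\max(d,h-3\km/4)$. The gap is at least
$\min(h-2d,\km/2)$. Also $|\E(W_0U_0)|\le K\rho_{\km/2}$. Therefore
$|\gamma_h|\le K(h-2d)^{-v}+K\km^{-v}$.

For $h>10\km$ we have $|\gamma_h|\le K(h-6\km)^{-v}$.

Since $v>1$, these bounds give $\sum_h|\gamma_h|\le K(d+\km^{1-v})\le Kk'$, and
\eqref{goal} follows.
\end{proof}

\subsection{Further Auxiliary Results.}

\begin{lem}\label{L3}
If $\km\le n^{1/3}$, then
$\E|\widehat\theta(\bk)-\widetilde\theta(\bk)|\le K\sum_{S\ne\emptyset}s_S(\bk)$.
\end{lem}

\begin{proof}
By \eqref{split} and multilinearity,
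\[
\widehat\theta(\bk)-\widetilde\theta(\bk)
=\sum_{S\ne\emptyset}\tau^{-|S|}\Big(\frac{P_S}{P_{S^c}}\Big)^{1/2}C(\mu_S),
\qquad
\mu_S(B)=\av\Big(\prod_{r\in B\cap S}x^r_i\prod_{r\in B\setminus S}\xi^r_i\Big).
\]
We must show that $\E|C(\mu_S)|\le K\sqrt{\ell_S/n}$.

\smallskip
1) Let $S\ne[q]$. For a given $B$ write $U_i=\prod_{r\in B\cap S}x^r_i$ and
$V_i=\prod_{r\in B\setminus S}\xi^r_i$, and put $\mu'(B)=\av(U)\,\E(V_0)$. The
array $\mu'$ satisfies (C1), so $C(\mu')=0$. By the independence of price and
noise, \eqref{mom} and \eqref{covsum},
\[
\E\big(|\mu_S(B)-\mu'(B)|^2\big)
=\frac1{|I|^2}\sum_{i,i'\in I}\E(U_iU_{i'})\cov(V_i,V_{i'})\le\frac{K\ell_S}n .
\]
Lemma \ref{L0} gives the claim.

\smallskip
2) Let $S=[q]$ and $B\ni q$. The variable $U_i=\prod_{r\in B\setminus\{q\}}x^r_i$
is $\F_{i+j_q}$-measurable, and
\[
x^q_i=\sqrt{n/k_q}\,\sum_{h=1}^{4k_q}\omega_h\,\Delta X_{i+j_q+h}
\]
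with non-random $|\omega_h|\le1$. Hence
\[
\mu_S(B)=\frac{\sqrt{n/k_q}}{|I|}\sum_{t=1}^nH_t\,(\Delta M_t+\beta_t),\qquad
H_t=\sum_{h=1}^{4k_q}\omega_h\,U_{t-j_q-h}\,1_{\{t-j_q-h\in I\}}.
\]
Here $H_t$ is $\F_{t-1}$-measurable and $\|H_t\|_4\le Kk_q$. Orthogonality of
martingale increments gives $\|\sum_tH_t\Delta M_t\|_2\le Kk_q$, and the triangle
inequality gives $\|\sum_tH_t\beta_t\|_2\le Kk_q$. So
$\|\mu_S(B)\|_2\le K\sqrt{k_q/n}$ for all $B\ni q$. We conclude by (C2) and Lemma
\ref{L0}, comparing $\mu_S$ with the array in which these entries are set to $0$.
\end{proof}

We extend \eqref{rates} to $p=1$ by a different formula:
\begin{equation}\label{r1}
r_n(1)=(n\tau^2)^{-\frac{2+2v}{7+4v}}
=r_n(2)^{\frac{5+2v}{7+4v}}\,\big(n^{-1/2}\big)^{\frac{2+2v}{7+4v}}\le\psi_n(2).
\end{equation}

\begin{lem}\label{L4}
For every $S\ne\emptyset$ we have
$\sum_{\bk\in\DD^q}b(\bk)\wedge s_S(\bk)\le Kr_n(|S|)$.
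\end{lem}

\begin{proof}
1) Let $p=|S|\ge2$. Define $\ell_*$ by $\ell_*^{\,p+v+1/2}=\tau^p\sqrt n$, so
that $r_n(p)=\ell_*^{-(p/2+v)}$. For $\alpha\in(1/2,1]$, the bound
$\ell_S\le\km$ gives
\[
b\wedge s_S\le b^{1-\alpha}s_S^{\alpha}
\le(\tau^p\sqrt n)^{-\alpha}\,P_S^{\alpha-1/2}\,P_{S^c}^{-1/2}\,
\km^{\alpha/2-(1-\alpha)v}.
\]
When each $k_r$ runs over $\DD\cap[1,\ell]$, the sum of
$P_S^{\alpha-1/2}P_{S^c}^{-1/2}$ is at most $K_\alpha\ell^{\,p(\alpha-1/2)}$.
Thus
\[
\sum_{\km=\ell}b\wedge s_S\le K_\alpha\,r_n(p)\,
(\ell/\ell_*)^{\alpha(p+v+1/2)-(p/2+v)}.
\]
For $\ell\le\ell_*$ we take $\alpha=1$, which makes the exponent positive. For
$\ell>\ell_*$ we take a fixed $\alpha$ with
\[
\frac12<\alpha<\frac{p/2+v}{p+v+1/2}.
\]
This is possible because $v>1/2$, and it makes the exponent negative. The sum
over $\ell\in\DD$ is then at most $Kr_n(p)$.

\smallskip
2) Let $|S|=1$. When each $k_r$ runs over $\DD\cap[1,\ell]$, the sum of
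$P_S^{1/2}$ over the coordinate in $S$ is at most $K\ell^{1/2}$. The sum of
$(\ell_S/P_{S^c})^{1/2}$ over the other coordinates is at most $K(1+\log\ell)$.
The number $\gamma=3(1+2v)/(8+8v)$ exceeds $1/2$, so
$\sum_{\km=\ell}s_S\le K\ell^\gamma/(\tau\sqrt n)$. Together with \eqref{bsum}
this gives
\[
\sum_\bk b\wedge s_S\le K\sum_{\ell\in\DD}
\Big(\ell^{-v-1/2}\wedge\frac{\ell^\gamma}{\tau\sqrt n}\Big)
\le K(\tau\sqrt n)^{-\frac{v+1/2}{v+1/2+\gamma}}=Kr_n(1).\qedhere
\]
\end{proof}

\subsection{Proof of the Results on the Estimators.}

\begin{proof}[Proof of Proposition \ref{P1}]
Absolute convergence follows from Lemma \ref{L1} and \eqref{bsum}. By
multilinearity and telescoping, for $\ell\in\DD$,
\[
\sum_{\km<\ell}\theta(\bk)
=\cum\big(\chi_{j_1}-A^1_\ell\chi_0,\dots,\chi_{j_q}-A^q_\ell\chi_0\big).
\]
This tends to $\kappa(\bj)$, because $\|A^r_\ell\chi_0\|_q\to0$ by \eqref{shao}.

By independence, the left side of \eqref{exact} equals
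$a_n^q\theta(\bk)+\cum(D^1_{k_1}X_i,\dots,D^q_{k_q}X_i)$. In the last cumulant
the first $q-1$ variables are $\F_{i+j_q}$-measurable, and the $q$th has
conditional mean zero given $\F_{i+j_q}$. So it vanishes by (C2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{TU}]
We have
\[
\widehat\kappa(\bj)-\kappa(\bj)=\sum_{\Lambda_n}(\widetilde\theta-\theta)+E_n,
\qquad
E_n=\sum_{\Lambda_n}(\widehat\theta-\widetilde\theta)-\sum_{\Lambda_n^c}\theta .
\]
The condition indexed by $S$ in \eqref{Lambda} says that $s_S\le b$. So on
$\Lambda_n$ we have $s_S=b\wedge s_S$ for all $S\ne\emptyset$. Outside
$\Lambda_n$, either $\km>n^{1/3}$ or $b=b\wedge s_S$ for some $S\ne\emptyset$.
Lemmas \ref{L1}, \ref{L3} and \ref{L4} and \eqref{bsum} therefore yield
\begin{equation}\label{En}
\E|E_n|\le K\sum_{p=1}^qr_n(p)+Kn^{-(2v+1)/6}.
\end{equation}
By \eqref{r1} this is at most $K\psi_n(q)$. At most $q(s+1)^{q-1}$ vectors $\bk$
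have $\km=2^s$, so $\sum_\bk\km^{-1/2}<\infty$. Lemma \ref{L2} then gives
$\E|\sum_{\Lambda_n}(\widetilde\theta-\theta)|\le Kn^{-1/2}$, which proves the
first claim.

The cumulants $\kappa(\bj_B)$ are bounded and \eqref{momcum} is a polynomial in
them. Hence
\[
1\wedge|\widehat R(\bj)-R(\bj)|\le
K\sum_{|B|\ge2}|\widehat\kappa(\bj_B)-\kappa(\bj_B)|.
\]
Since $\psi_n(|B|)\le\psi_n(q)$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TC}]
For $p\ge2$ a direct computation gives
\begin{equation}\label{tp}
\sqrt n\,r_n(p)=\big(n^{t_p}/\tau\big)^{\frac{p(p+2v)}{2p+2v+1}},\qquad
t_p=\frac{p+1}{2p(p+2v)}.
\end{equation}
The numbers $t_p$ decrease in $p$, and $t_2=3/(8+8v)$. The assumption on $a_n$
says that $\tau/n^{t_2}\to\infty$. So $r_n(p)=o(n^{-1/2})$ for all $p\ge2$, and
also for $p=1$ by \eqref{r1}. By \eqref{En}, $\E|E_n|=o(n^{-1/2})$.

Let $\widetilde\kappa(\bj)$ be the sample cumulant of the sequences
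$\chi_{i+j_1},\dots,\chi_{i+j_q}$. The telescoping argument of Proposition
\ref{P1} shows that $\widetilde\kappa(\bj)=\sum_\bk\widetilde\theta(\bk)$ in
$L^1$. Hence
\[
\widehat\kappa(\bj)-\widetilde\kappa(\bj)
=E_n-\sum_{\Lambda_n^c}(\widetilde\theta-\theta).
\]
By Lemma \ref{L2}, the last sum has $L^1$ norm at most
$Kn^{-1/2}\sum_{\Lambda_n^c}\km^{-1/2}$. This is $o(n^{-1/2})$, since every fixed
$\bk$ eventually belongs to $\Lambda_n$. Formula \eqref{momcum}, applied to the
centered empirical distribution, expresses $\widetilde R(\bj)$ through the
$\widetilde\kappa(\bj_B)$, which are $O_P(1)$. The first claim follows.

By \eqref{covsum}, each average $\av\prod_{r\in B}\chi_{i+j_r}$ differs from its
mean by $O_P(n^{-1/2})$. Expanding the product that defines $\widetilde R$, we
get
\[
\widetilde R(\bj)-R(\bj)=\av\zeta_i(\bj)+O_P(1/n).
\]
The vector sequence $\zeta_i=(\zeta_i(\bj))_{\bj\in\J}$ is stationary, ergodic,
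centered and square-integrable, and
$\sum_{i\ge1}\|\E(\zeta_i\mid\chi_t,\,t\le m)\|_2<\infty$. These conditions imply
the central limit theorem with the stated covariances
\citep[Section VIII.3]{JS}. It remains to note that $|I|/n\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TA}]
1) Put $a^*=a_n\vee n^{-1/2}$. We show that $\widehat a/a^*$ and $a^*/\widehat a$
are $O_P(1)$. The first statement follows from
$\E(\widehat a^{\,2})\le K(a^*)^2$.

For the second, write $|V|_n^2=n^{-1}\sum_{i=1}^n(\Delta V_i)^2$. Since
$\widehat a\ge n^{-1/2}$ and $\widehat a\ge|Y|_n$,
\[
a_n|\chi|_n\le|Y|_n+|X|_n\le\widehat a\,\big(1+\sqrt n\,|X|_n\big),
\]
and $\sqrt n\,|X|_n=O_P(1)$. Fix $h$ with $Lh^{-v}\le1/2$. Then
$h^2\,\E((\Delta\chi_1)^2)\ge\E((\chi_h-\chi_0)^2)\ge1/2$. By \eqref{covsum},
$|\chi|_n\ge c$ with probability tending to one, and the statement follows.

\smallskip
2) Let $s(\bk)=\sum_{S\subset[q]}s_S(\bk)$, including $S=\emptyset$, so that
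$F_\bk(a_n)=a_n^qs(\bk)$. The function $F_\bk$ is a polynomial of degree $q$ with
positive coefficients. At $a=n^{-1/2}$, each of its $2^q$ terms is at most the
term $S=[q]$, which does not depend on $a$. Hence
$F_\bk(a_n)\le F_\bk(a^*)\le2^qF_\bk(a_n)$.

Put $\lambda=(\log n)^{q+1}$ and $t(\bk)=\lambda a_n^{-q}F_\bk(\widehat a)$. By
Step 1, the ratio $t(\bk)/(\lambda s(\bk))$ and its inverse are $O_P(1)$,
uniformly in $\bk$.

\smallskip
3) By Lemmas \ref{L2} and \ref{L3}, $\E|\widehat\theta-\theta|\le Ks$. There are
$O(\log^qn)$ vectors with $\km\le n^{1/3}$, so the maximum of
$|\widehat\theta-\theta|/s$ over them is $o_P(\lambda)$. With probability tending
to one, we thus have $|\widehat\theta-\theta|\le t/2$ for all of them.

On this event, a retained term has $|\theta|\ge t/2$ and an error of at most
$t/2$. A discarded term has the error $|\theta|\le3t/2$. Therefore
\[
|a_n^{-q}\check\kappa(\bj)-\kappa(\bj)|
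\le O_P(\lambda)\sum_{\km\le n^{1/3}}|\theta(\bk)|\wedge s(\bk)
+\sum_{\km>n^{1/3}}|\theta(\bk)|.
\]
We have $\sum_{\km\le n^{1/3}}s_\emptyset\le Kn^{-1/2}\log n$. By Lemmas \ref{L1}
and \ref{L4}, \eqref{bsum} and \eqref{r1}, the right side is
$O_P((\log n)^{q+2}\psi_n(q))$. Apply this to each $\bj_B$ and use
\eqref{momcum}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PJ}]
Let $\nu=O_P(1)$ be the number of jumps, and $z=n^{1/(7Q)}$. By \eqref{mom},
Markov's inequality and $nz^{-8Q}\log n\to0$, the following event has probability
tending to one: $|\Delta Y_t|\le u_n$ for all $t$, and $|\xi^r_i|,|x^r_i|\le z$
for all $r$, all $i\in I$ and all windows up to $n^{1/3}$.

On this event $V=Y'-Y$ has at most $\nu$ non-zero increments, each of size at
most $2u_n$. Hence
\[
a_n^{-1}|D^r_kY_i|\le z\,(1+\sqrt k/\tau),\qquad
a_n^{-1}|D^r_kV_i|\le2\nu z\,(1+\sqrt k/\tau),
\]
and $D^r_kV_i\ne0$ for at most $4\nu n^{1/3}$ values of $i$. Expand the sample
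cumulant of $Y+V$ by multilinearity. Each new product of averages contains an
average with a factor $D^r_{k_r}V$. So $\widehat\theta(\bk)$ changes by at most
\[
K\nu^{q+1}n^{-2/3}z^q\prod_{r=1}^q\Big(1+\frac{\sqrt{k_r}}\tau\Big)
\le K\nu^{q+1}n^{-1/42}\sum_{S\subset[q]}\tau^{-|S|}\sqrt{P_S/n}.
\]
The term $S=\emptyset$ of the sum is $n^{-1/2}$. For $S\ne\emptyset$ and
$\bk\in\Lambda_n$, let $\bk^S$ be $\bk$ with the entries outside $S$ replaced by
$1$. The constraints in \eqref{Lambda} are monotone, so $\bk^S\in\Lambda_n$. By
Lemma \ref{L4},
\[
\tau^{-|S|}\sqrt{P_S/n}\le s_S(\bk^S)=(b\wedge s_S)(\bk^S)\le K\psi_n(q).
\]
Summing over $\Lambda_n$, we see that $\widehat\kappa(\bj)$ changes by
$O_P(n^{-1/42}(\log n)^q\psi_n(q))=o_P(\psi_n(q))$. The same holds for each
$\bj_B$, and the result follows from \eqref{est}.
\end{proof}

\subsection{Proof of the Lower Bound.}

\begin{proof}[Proof of Theorem \ref{TL}]
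We use the two-point method \citep[Chapter 2]{Tsybakov}. Suppose that two models
in $\Pn$ have values of $R(\bj)$ that differ by $\epsilon$, and that the
Kullback--Leibler divergence between the laws of the data is at most $1/2$. Then
the maximal risk is at least $c\,(1\wedge\epsilon)$.

Throughout, $X_i=W_{1+i/n}$ for $i\ge-n$, where $W$ is a standard Brownian
motion. In the first model $\chi$ is i.i.d.\ standard normal. Comparing it with
i.i.d.\ normal noise of variance $1+n^{-1/2}$ gives the bound $cn^{-1/2}$ for
$\bj=(0,0)$, since the divergence is at most $(n+1)/(4n)$ even if $X$ is
revealed.

For the main bound we perturb, on randomly placed blocks, the law of one slowly
varying component of the noise. The sine vector used for this purpose also
appears in the analyses of volatility estimation by \citet{GJ} and \citet{Reiss}.

\smallskip
1) \emph{The second model.} Let $f(z)=e^{(z^2-1)/2}\mathcal L_q(z)1_{\{|z|\le1\}}$,
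where $\mathcal L_q$ is the Legendre polynomial of degree $q$. Then
\begin{equation}\label{f}
|f|\le1,\qquad \E(f(N)N^s)=0\quad(0\le s<q),\qquad c_q:=\E(f(N)N^q)>0.
\end{equation}
Let $k$ be an integer with $4(m+1)\le k\le n$, and $\delta=(2k)^{-v}/3$. Let
$w\in\mathbb R^k$ be the unit vector
\[
w_h=\sqrt{2/(k+1)}\,\sin\big(\pi h/(k+1)\big).
\]
Let $(\eta_t)_{t\in\Z}$ be i.i.d.\ Bernoulli variables with mean $1/k$. We call
$i$ a \emph{start} if $\eta_i=1$ and $\eta_{i+1}=\dots=\eta_{i+k}=0$, and we then
call $\{i+1,\dots,i+k\}$ a \emph{block}. A given $i$ is a start with probability
$p_k=k^{-1}(1-1/k)^k\ge1/(4k)$. Starts are at least $k+1$ apart. So the blocks
are disjoint, and the two neighbors of a block belong to no block.

Given $\eta$, the values of $\chi$ on each block have the density
$1+\delta f(\langle w,\cdot\rangle)$ with respect to $\mathcal N(0,I_k)$. The
remaining $\chi_t$ are standard normal, and all these pieces are independent. The
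sequence $\chi$ is stationary. Taking $\delta=0$ gives back the first model.

\smallskip
2) \emph{Moments.} Decompose a standard Gaussian vector along $w$ and $w^\perp$.
By \eqref{f}, the perturbation does not change the mean of any monomial of degree
less than $q$ in the coordinates of a block. It changes the mean of the product
of the coordinates $h_1,\dots,h_q$ by $\delta c_q\prod_rw_{h_r}$.

So $\chi$ is centered. Moreover, given $\eta$, the mean of $\prod_r\chi_{j_r}$
changes only if all the $j_r$ lie in one block. Thus $R(\bj)$ exceeds its value
in the first model by
\begin{equation}\label{sep}
\delta\,c_q\,p_k\sum_{h=1-j_1}^{k-j_q}\ \prod_{r=1}^qw_{h+j_r}\ \ge\ c\,k^{-v-q/2}.
\end{equation}
Indeed, all the terms of the sum are positive, and those with $k/4\le h\le k/2$
are at least $ck^{-q/2}$.

\smallskip
3) \emph{Assumption (N) holds.} The law of $\chi_0$ has a density with values in
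$[1-\delta,1+\delta]$ with respect to $\mathcal N(0,1)$. This gives the two
moment conditions.

The variables $(\chi_t)_{t\le0}$ involve only starts $i\le-1$, which are
determined by $(\eta_t)_{t<k}$. The variables $(\chi_t)_{t\ge2k}$ involve only
starts $i\ge k$, which are determined by $(\eta_t)_{t\ge k}$. So $\rho_h=0$ for
$h\ge2k$.

Let $\PP$ be the law of $(\eta,\chi)$. There is at most one start in
$\{-k+1,\dots,0\}$. Let $\PP'$ be the law obtained by making the corresponding
block standard Gaussian. Then $|d\PP/d\PP'-1|\le\delta$. Under $\PP'$, the
sequences $(\chi_t)_{t\le0}$ and $(\chi_t)_{t\ge1}$ are independent, because they
are generated separately from $(\eta_t)_{t\le0}$ and $(\eta_t)_{t\ge1}$.

Let $U$ and $V$ be functions of these two sequences, normalized to have mean $0$
and variance $1$ under $\PP'$. Under $\PP$, the means of $U$, $V$ and $UV$ are at
most $\delta$ in absolute value, and the variances of $U$ and $V$ are at least
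$1-\delta$. Hence
\[
\rho_h\le\rho_1\le\frac{\delta+\delta^2}{1-\delta}\le3\delta\le h^{-v}
\qquad(1\le h<2k).
\]

4) \emph{The divergence.} Let $\mathcal B$ be the set of blocks that meet
$\{0,\dots,n\}$. It has at most $3n/k$ elements. We can only increase the
divergence by revealing $Y_t=X_t+a_n\chi_t$ on the whole of these blocks,
together with the following side information: the sequence $\eta$, the $X_t$
outside the blocks of $\mathcal B$, and the $\chi_t$ with $0\le t\le n$ outside
these blocks. The side information has the same law in both models.

Given the side information, the blocks are independent. On each block, subtract
from $Y$ the linear interpolation of $X$ between the two neighbors, and divide by
$a_n$. This gives $Z=\chi+G$, where $G$ is a discrete Brownian bridge independent
of $\chi$. Its covariance is $\tau^{-2}H^{-1}$, where $H$ is the $k\times k$
matrix with $2$ on the diagonal and $-1$ next to it. The vector $w$ is an
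eigenvector of $H$, with eigenvalue $4\sin^2(\pi/(2k+2))\le\pi^2/k^2$.

In the first model, the projection of $Z$ on $w^\perp$ is therefore independent
of the Gaussian pair $(\langle w,\chi\rangle,\langle w,Z\rangle)$. The
correlation $\varrho$ of this pair satisfies
\[
\varrho^2=\big(1+\operatorname{var}\langle w,G\rangle\big)^{-1}\le\pi^2\tau^2/k^2 .
\]
The likelihood ratio of $Z$ equals
$1+\delta\,\E\big(f(\langle w,\chi\rangle)\mid\langle w,Z\rangle\big)$, with the
expectation taken in the first model. By Mehler's formula, this conditional
expectation multiplies the $s$th Hermite coefficient of $f$ by $\varrho^s$. By
\eqref{f}, the coefficients with $s<q$ vanish. So the chi-square divergence for
one block is at most $\delta^2\varrho^{2q}$, and so is the Kullback--Leibler
divergence. The total divergence is at most
\[
\frac{3n}k\,\delta^2\Big(\frac{\pi\tau}k\Big)^{2q}\le Kn\tau^{2q}k^{-(2q+2v+1)}.
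\]

5) Take $k=\lceil K_0\,(1\vee n\tau^{2q})^{1/(2q+2v+1)}\rceil$, with
$K_0\ge4(m+1)$ so large that the last bound is at most $1/2$. Since
$\tau^2\le n$, we have $k\le K_0\sqrt n+1\le n$ for $n\ge n_0$. The separation
\eqref{sep} is then at least $c\,(1\wedge r_n(q))$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The two-sided bound follows from Theorems \ref{TU} and \ref{TL}. For (a), note
that $n\tau^{2p}\ge n\wedge n\tau^{2Q}$ when $p\le Q$. So $\psi_n(Q)\to0$ exactly
when $n\tau^{2Q}\to\infty$. For (b), the exponent $(p+2v)/(4p+4v+2)$ is below
$1/2$ and decreases in $p$, so $\psi_n(q)\asymp r_n(q)$ when $\tau\asymp1$. Part
(c) follows from \eqref{tp}.
\end{proof}

\end{document}
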